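# MEMORY COMPLEXITY OF GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Memory nodes let a graph neural network (GNN) use information from the whole graph. With random features and unlimited memory, such a network is universal. We determine how much memory is needed. For every node classification task on bounded-degree graphs, the memory exponent of constant-depth networks equals a combinatorial parameter of the task. This parameter is defined by a *census* of colored neighborhoods, in which nodes with rare neighborhoods are named individually. The main theorem says that two graphs with the same census produce almost the same distribution of memory contents. It needs no continuity, robustness or distributional assumption. Consequently, every constant-depth network can be simulated by one that writes to memory only once, at the cost of a factor $N^\varepsilon$ in memory. On graphs where every neighborhood occurs $\Omega(N)$ times, $N^{1-\varepsilon}$ bits of memory are no more useful than one memory node of polylogarithmic size.

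## 1 INTRODUCTION

A message passing GNN computes the representation of a node from its neighborhood, and is limited by the Weisfeiler–Leman test (Xu et al., 2019; Morris et al., 2019). The paper *Memory-Augmented Design of Graph Neural Networks* (henceforth MemGNN) studies this limitation for node classification. It shows that local message passing cannot separate a graph from its covers, and proposes a small group of memory nodes that every node reads and writes. Two layers then separate a graph from a cover with a different multiset of features.

The memory in that argument only counts. In principle it could do much more. It can be addressed by content and rewritten in every layer, and random features (Sato et al., 2021) let it refer to individual nodes. A memory of $O(N\log N)$ bits can hold an entire bounded-degree graph on $N$ nodes. Yet MemGNN reports almost the same accuracy on Cora with 1 memory node as with 17. This raises the question of which tasks need more memory, and how much.

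We answer this question for constant depth and bounded degree, up to factors $N^{o(1)}$. A memory of $S$ bits can count colored neighborhoods, and it can list the neighborhoods that occur fewer than about $S$ times. We prove that it can do nothing else. Our contributions are as follows:

- We show that graphs with the same census are indistinguishable to every memory-augmented network of the corresponding depth and memory size (Theorem 1).
- We construct a network that computes the census with a single write (Theorem 2). It simulates all other networks with nearly the same memory (Corollary 1).
- We deduce the memory exponent of every node classification task (Theorem 3).

## 2 REPRESENTATION LIMITS OF MEMORY-AUGMENTED MESSAGE PASSING

Graphs have $N$ nodes, maximum degree at most $\Delta$, and features $X_v$ in a finite set $\mathcal X$. Both $\Delta$ and $\mathcal X$ are fixed. The *$r$-ball* $B_r(v)$ is the subgraph induced by the nodes within distance $r$ of $v$, with its features and with root $v$.

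Each node draws an independent *seed* $\omega_v$ from an arbitrary common distribution, and starts from $h_v^{(0)}=(X_v,\omega_v)$. A network of depth $L$ computes, for $l=1,\dots,L$,

$$\mathbf m^{(l)}=\sum_{v}\mathsf{WRITE}_l\big(h_v^{(l-1)}\big)\in A_l,\qquad h_v^{(l)}=\mathsf{UPDATE}_l\Big(h_v^{(l-1)},\{\!\{h_u^{(l-1)}:u\in\mathcal N_v\}\!\},\mathbf m^{(l)}\Big).\tag{1}$$

Each $A_l$ is a finite abelian group. The network has *$S$ bits of memory*, $S\ge1$, if $\prod_l|A_l|\le 2^S$. Its *transcript* is $(\mathbf m^{(1)},\dots,\mathbf m^{(L)})$, and node $v$ predicts a binary label from $h_v^{(L)}$. All maps are arbitrary measurable functions that may depend on $N$. Node states and local messages have unlimited size.

This model contains sum, mean and attention memories whose summands are fixed-point numbers, because an attention-weighted average is a ratio of two sums. With $O(\log N)$-bit summands, $S$ is $O(\log N)$ times the number of memory coordinates over all layers. Thus the model covers MemGAT and MemGCN, with or without random features. It also covers linear attention, which is a shared memory of this form (see Shirzad & Sutherland, 2026).

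**Definition 1.** Fix $R$ and $K$. A node is *rare* if fewer than $K$ nodes have an $R$-ball isomorphic to its own, and *common* otherwise. A coloring of the nodes by integers is *admissible* if it is injective on every $R$-ball and every rare node has a color that no other node has. Its *census* is the multiset of isomorphism types of colored $R$-balls. Two graphs are *$(R,K)$-indistinguishable* if they have admissible colorings with the same census.

We apply the definition to a pair $(G,v)$ by adding a mark to the feature of $v$. The condition becomes stronger as $R$ or $K$ increases.

**Theorem 1.** *For every $L$ and $\varepsilon>0$ there is an $R$ such that the following holds for all large $N$. Consider any network of depth $L$ with $S$ bits of memory, and let $K\ge N^\varepsilon S$. If $G$ and $G'$ are $(R,K)$-indistinguishable, their transcripts are within total variation distance $1/N$. If $(G,v)$ and $(G',v')$ are $(R,K)$-indistinguishable, the same bound holds for the predictions at $v$ and $v'$.*

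The radius $R$ does not depend on $S$ or $N$. The proof is in Appendices A.1–A.5. Its main difficulty is that two graphs with the same census need not be connected by census-preserving local edits. We instead write the difference between their memory inputs as a sum of polynomially many single-node changes, with each random seed used only boundedly often. A cluster expansion cancels all small groups of these changes, and we show that the memory cannot detect large groups.

**Remark 1.** *The colors cannot be dropped. A long circular ladder and a Möbius ladder of the same size have identical balls. Let each rung select its endpoint with the smaller seed, and count the 4-cycles whose two selected nodes are not adjacent. The count is even in the circular ladder and odd in the Möbius ladder, so one bit of memory separates them. This is essentially Niemistö's twisted torus example (see Harwath & Schweikardt, 2016).*

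## 3 A CANONICAL MODEL

### 3.1 THE CENSUS NETWORK

Theorem 1 has a converse. The *census network* derives a local coloring from the seeds and counts the colored balls. In the same write, it stores a sketch from which the rare balls can be recovered.

**Theorem 2.** *For every $R\ge1$ there is a $C$ such that, for all $K$ and $N\ge2$, some network of depth $O(R)$ has the following properties. It writes in only one layer and has $C(K\log N+\log^C N)$ bits of memory. With probability at least $1-1/N$, every node $v$ computes the census of an admissible coloring of $(G,v)$. On graphs where every $R$-ball occurs at least $K+C$ times, $C\log^C N$ bits suffice.*

### 3.2 TWO CONSEQUENCES: A NORMAL FORM AND THE MEMORY EXPONENT

**Corollary 1.** *For every $L$ and $\varepsilon>0$ there is an $R$ such that, for large $N$, every network of depth $L$ with $S$ bits is simulated by a network of depth $O(R)$ that writes once and has $O(N^\varepsilon S)$ bits. The predictions are within total variation distance $2/N$ at every node of every graph. On graphs where every $R$-ball occurs at least $N^\varepsilon S$ times, $\log^{O(1)}N$ bits suffice.*

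**Definition 2.** A *task* is an isomorphism-invariant assignment of binary labels to some or all pairs $(G,v)$.

- Its *memory exponent* is the infimum of the $\alpha>0$ such that, for some $L$ and all large $N$, a network of depth $L$ with $N^\alpha$ bits is correct with probability at least $2/3$ on each labeled pair.
- Its *census exponent* is the infimum of the $\alpha>0$ such that, for some $R$ and all large $N$, any two $(R,N^\alpha)$-indistinguishable labeled pairs have the same label.

**Theorem 3.** *The memory exponent of every task equals its census exponent.*

The proofs for this section are in Appendix A.6.

## 4 OTHER RELATED WORK

Global readouts and virtual nodes have been compared with counting logic (Barceló et al., 2020) and with transformers (Cai et al., 2023; Rosenbluth et al., 2024). With random features or identifiers and an unrestricted readout, GNNs are universal (Abboud et al., 2021; Soeteman et al., 2026). Loukas (2020) proves depth–width lower bounds for particular tasks, and Nerem et al. (2026) disprove size-uniform universality under a uniform Lipschitz bound. Our result constrains only the depth and the memory, and gives matching exponents for all tasks.

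Our equivalence refines Hanf equivalence (Fagin et al., 1995), and Theorem 1 is a locality theorem in that tradition. The use of covers against anonymous networks goes back to Angluin (1980).

The closest lower bounds come from sketching and streaming. They concern cycle counting (Verbin & Yu, 2011; Assadi et al., 2020; Assadi & N, 2021), subgraph counting (Kallaugher et al., 2018) and constraint satisfaction (Fei et al., 2026). The streaming bounds allow non-additive memory, but each update sees one edge or constraint, and the hard distributions are designed for the problem. Theorem 1 applies to an arbitrary pair of graphs with the same census.

Lemma 1 below is in the spirit of the streaming XOR lemma of Assadi and N, and uses hypercontractivity as much of that literature does. Lemma 3 is the standard cluster expansion (Kotecký & Preiss, 1986; Scott & Sokal, 2005), written in a Banach algebra. Lemma 4 uses the projections of permutations of Kerov et al. (2004), and was motivated by fillings of bounded geometry (Chambers et al., 2018). Lemma 5 adapts the replica exchange argument of statistical mechanics.

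## 5 EXAMPLES

**Covers.** Take $R$ from Theorem 1. Let $G$ and $G'$ be $N$-node covers of one connected graph, where the covering maps restrict to isomorphisms on $3R$-balls. Let $v$ and $v'$ lie over the same node, and suppose every $R$-ball of $G$ occurs at least $2N^\varepsilon S$ times. Color each node by its image, then give $B_R(v)$ and $B_R(v')$ matching new colors. For large $N$ these colorings are admissible with $K=N^\varepsilon S$, and they have the same census. Hence the network cannot separate $v$ from $v'$. For example, telling a $2n\times n$ torus from two $n\times n$ tori has memory exponent $1$.

**Intermediate exponents.** Fix $\alpha\in(0,1]$ and $n=\lfloor N^\alpha/3\rfloor$. The graph consists of isolated nodes and either one $2n$-cycle or two $n$-cycles. An isolated node must say which. If $K>2n$, all cycle nodes are rare and the census determines the graph. If $K\le n/2$, coloring both graphs through their double covers of the $n$-cycle gives the same census. The memory exponent is therefore $\alpha$.

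## 6 CONCLUSIONS

At constant depth, the memory that a task requires is governed by how many nodes must be named before a census determines the label. Writing adaptively in several layers saves at most a factor $N^\varepsilon$.

These are statements about expressive power. They assume bounded degree, finitely many features and additive writes of finite precision. The radius produced by the proof is very large, and the final decision rule in Corollary 1 need not be efficient. Growing depth and unbounded degree remain open.

## REFERENCES

- *Memory-Augmented Design of Graph Neural Networks.* Manuscript (MemGNN).
- Abboud, Ceylan, Grohe, Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- Angluin. Local and global properties in networks of processors. STOC, 1980.
- Assadi, Kol, Saxena, Yu. arXiv:2009.03038, 2020.
- Assadi, N. arXiv:2104.04908, 2021.
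- Barceló et al. The logical expressiveness of graph neural networks. ICLR, 2020.
- Cai, Hy, Yu, Wang. On the connection between MPNN and graph transformer. ICML, 2023.
- Chambers, Dotterrer, Manin, Weinberger. Quantitative null-cobordism. J. Amer. Math. Soc., 2018.
- Cole, Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. Inf. Control, 1986.
- Fagin, Stockmeyer, Vardi. On monadic NP vs. monadic co-NP. Inf. Comput., 1995.
- Fei, Minzer, Wang. arXiv:2604.01400, 2026.
- Harwath, Schweikardt. arXiv:1611.07716, 2016.
- Kallaugher, Kapralov, Price. arXiv:1808.04995, 2018.
- Kerov, Olshanski, Vershik. Harmonic analysis on the infinite symmetric group. Invent. Math., 2004.
- Kotecký, Preiss. Cluster expansion for abstract polymer models. Comm. Math. Phys., 1986.
- Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- Morris et al. Weisfeiler and Leman go neural. AAAI, 2019.
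- Nerem, Black, Vasileiou, Morris, Wang. arXiv:2610.12809, 2026.
- O'Donnell. *Analysis of Boolean Functions.* Cambridge, 2014.
- Rosenbluth, Tönshoff, Ritzert, Kisin, Grohe. Distinguished in uniform: self-attention vs. virtual nodes. ICLR, 2024.
- Sato, Yamada, Kashima. Random features strengthen graph neural networks. SDM, 2021.
- Scott, Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. J. Stat. Phys., 2005.
- Shirzad, Sutherland. arXiv:2610.05874, 2026.
- Soeteman, Benedikt, Grohe, ten Cate. arXiv:2601.21882, 2026.
- Verbin, Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA, 2011.
- Xu, Hu, Leskovec, Jegelka. How powerful are graph neural networks? ICLR, 2019.

## A APPENDIX

Let $b$ bound the size of a $4L$-ball. In A.1–A.5, $C$ denotes constants that depend only on $\Delta$, $|\mathcal X|$ and $L$, and within Lemma 1 on that lemma's parameters. They never depend on $R$ or on the integer $k$ chosen at the end.

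### A.1 THE MEMORY CANNOT DETECT LARGE PATTERNS

Let $\mathbb A$ be the free abelian group on the isomorphism types of $L$-balls with seeds, and put

$$F_H(\omega)=\sum_{v\in H}[B_L(v),\omega]\in\mathbb A .$$

A *$T$-round sketch of size $S$* is a family of homomorphisms $\varphi_y:\mathbb A\to A=A_1\times\dots\times A_T$, indexed by $y\in A$. We require that $|A|\le2^S$ and that the $l$th component of $\varphi_y$ depend only on $y_1,\dots,y_{l-1}$. Its output $\Pi(F)$ is the unique $y$ with $\varphi_y(F)=y$. In (1), a node's write is determined by its seeded $L$-ball and the earlier memory contents. So the transcript is $\Pi(F_H)$ for an $L$-round sketch of size $S$.

*Variables* are independent copies of a seed. Place distinct variables on $B_{2L}(v)$, and one further variable on $v$. The change in $F_H$ when $v$ switches from its first variable to its second is a *difference at $v$*. The negative of a difference is a difference.

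A *pattern* of degree $j$ and overlap $d$ is a list $a_1,\dots,a_j$ of differences in which each variable occurs in at most $d$ members. Write $a_I=\sum_{i\in I}a_i$. Some of the variables may be the actual seeds of a host graph, in which case the pattern *uses* those nodes.

A *clique* is a nonempty set of nodes with pairwise distances at most $2L$. Give two variables to each node of a set $J$ and one to every other node. The alternating sum of $F_H$ over the $2^{|J|}$ choices is a *mixed difference on $J$*. Only balls containing $J$ contribute, so it vanishes unless $J$ is a clique. For any $v\in J$, it is a sum of $2^{|J|-1}$ differences at $v$.

Put $\rho_T=4LT+2L$.

**Lemma 1.** *For all $T,d,q$ there are $\eta,C>0$ with the following property. Let $H$ have arbitrary features. Let $\mathcal T$ be a set of at most $q$ types of $\rho_T$-balls, each occurring at least $K$ times in $H$. Take a pattern of degree $1\le j\le M$ and overlap $d$, whose differences are at $\mathcal T$-nodes and which uses only $\mathcal T$-nodes. Let $\mathfrak F$ be generated by its variables and the seeds of at most $M$ further nodes. Then every $T$-round sketch of size $M$ satisfies*

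$$\mathbb E\sum_y\Big|\sum_{I\subseteq[j]}(-1)^{|I|}\,\mathbb P\big(\Pi(F_H+a_I)=y\mid\mathfrak F\big)\Big|\le C^j(M/K)^{\eta j}.\tag{2}$$

*Proof.* We use induction on $T$. For $T=0$ the left side is zero. It is always at most $2^j$, so we may assume that $M/K$ is below a small constant.

For each $\tau\in\mathcal T$, greedily choose sets $O_\tau$ and $O'_\tau$ of $n\ge K/C\ge2M$ nodes of type $\tau$. We take all chosen nodes at distance more than $4\rho_T$ from each other and from the nodes whose seeds are in $\mathfrak F$. Choose $J\subseteq[j]$ with $|J|\ge j/C$, whose differences have disjoint variables and come from one type $\tau$. Choose a uniformly random injection $i\mapsto v_i$ from $J$ to $O_\tau$.

*Planting.* Form $\tilde\omega$ from $\omega$ by giving fresh variables to the used nodes and placing the variables of $a_i$ on $B_{2L}(v_i)$, for each $i\in J$. Give every node of $O_\tau$ a second seed. For $v_i$ this is the second central variable of $a_i$, and otherwise it is fresh. Let $\tilde\omega^z$ use the second seeds on $z\subseteq O_\tau$. For every injection, $\tilde\omega$ and the second seeds are i.i.d., and

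$$F_H(\tilde\omega^{v(I)})=F_H(\tilde\omega)+a_I\qquad(I\subseteq J).$$

Changing one node at a time writes $F_H(\omega)-F_H(\tilde\omega)$ as a sum of at most $Cj$ differences. Fix $I'\subseteq[j]\setminus J$, at a cost of $2^j$ in (2). Let $\mathcal B$ consist of these differences and the $a_i$ with $i\in I'$. It has overlap at most $C$, and

$$F_H(\omega)+a_{I\cup I'}=F_H(\tilde\omega^{v(I)})+a_{\mathcal B}.$$

*Splitting the memory.* Tag the nodes within distance $\rho_T$ of $O'=\bigcup_\tau O'_\tau$. The *border* consists of the nodes whose distance from $O'$ lies in $(\rho_T-L,\rho_T+L]$. Write $F_H=F_1+F_2$, where $F_2$ contains the balls with tagged roots. Refine the sketch so that each round reports the contributions of $F_1$ and of $F_2+a_{\mathcal B}$ separately. The refined sketch has size $2M$.

Let $\mathfrak G$ be generated by $\mathfrak F$, the injection, the variables of $\mathcal B$ and the border seeds. Refining the sketch and conditioning on $\mathfrak G$ can only increase the quantity to be bounded. Given $\mathfrak G$, the two contributions are independent, and only the first depends on $I$.

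Let $w$ denote the first $T-1$ refined rounds, and $s$ the first contribution in round $T$. Given $\mathfrak G$, let $P_I(w,s)$ be the probability that $F_1(\tilde\omega^{v(I)})$ sends its messages in $(w,s)$, under the homomorphisms selected by $w$. For $\mathcal E\subseteq\mathcal B$, define $Q_{\mathcal E}(w)$ likewise for $F_2+a_{\mathcal E}$. Summing out the last message of the second contribution leaves

$$\mathbb E\sum_wP^*(w)Q_{\mathcal B}(w),\qquad P^*(w)=\sum_s\Big|\sum_{I\subseteq J}(-1)^{|I|}P_I(w,s)\Big|.$$

Expand $Q_{\mathcal B}=\sum_{\mathcal E\subseteq\mathcal B}\hat Q_{\mathcal E}$, where $\hat Q_{\mathcal E}=\sum_{\mathcal E'\subseteq\mathcal E}(-1)^{|\mathcal E\setminus\mathcal E'|}Q_{\mathcal E'}$. There are at most $C^j$ terms. Let $\zeta>0$ be a small constant.

*Terms with $|\mathcal E|\ge\zeta j$.* Bound $P^*(w)$ by $\sum_I\sum_sP_I(w,s)$. Fix $I$, the injection and the border seeds, and regard the tags and border seeds as features. Then $\mathbb E\sum_{w,s}P_I(w,s)|\hat Q_{\mathcal E}(w)|$ is the left side of (2) for the first $T-1$ refined rounds. The host seeds are $\tilde\omega^{v(I)}$, and the pattern is $\mathcal E$ with all its nodes tagged.

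We check the hypotheses. Each difference in $\mathcal E$ is within distance $2L$ of a $\mathcal T$-node. Its $\rho_{T-1}$-ball therefore has $n$ fully tagged copies near $O'$ that avoid the border. Each node used by $\mathcal E$ is within distance $4L$ of some $v_i$ or of an originally used node. Its $\rho_{T-1}$-ball is untagged, avoids the border, and has $n$ copies near $\bigcup_\tau O_\tau$. At most $2qb$ types arise, and at most $CM$ seeds are conditioned on. Induction gives the bound $C^j(M/K)^{\eta'\zeta j}$.

*Terms with $|\mathcal E|<\zeta j$.* Bound $|\hat Q_{\mathcal E}|$ by $\sum_{\mathcal E'}Q_{\mathcal E'}$, and fix $\mathcal E'$. Let $J'$ contain those $i\in J$ for which $a_i$ shares no variable with $\mathcal E'$. For small $\zeta$ we have $j':=|J'|\ge|J|/2$. Fix $I\setminus J'$, at a cost of $2^j$, and condition on the $v_i$ with $i\notin J'$. Put $O^*=O_\tau\setminus v(J\setminus J')$.

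For $z\subseteq O^*$, let $g_{w,s}(z)$ indicate that the refined sketch produces $(w,s)$ on the input $F_H(\tilde\omega^{z\cup v(I\setminus J')})+a_{\mathcal E'}$. Given $\mathfrak G$, switching seeds on a uniformly random subset of $O^*\setminus v(J')$ does not change the distribution of this input. By Jensen's inequality, it suffices to bound

$$2^{j'}\,\mathbb E\sum_{w,s}|\hat g_{w,s}(v(J'))|,$$

where $\hat g$ is the Fourier transform on the Boolean cube.

The seeds on the $2L$-balls around $O^*$, including the second seeds, are i.i.d. wherever $J'$ is planted. They are independent of the other seeds and of $a_{\mathcal E'}$. Hence $v(J')$ is a uniform $j'$-subset of $O^*$, independent of the functions $g_{w,s}$.

For $1<p\le2$, hypercontractivity (O'Donnell, 2014, Chapter 9) gives

$$\sum_{|z|=j'}\hat g(z)^2\le(p-1)^{-j'}\|g\|_p^2.$$

Take $p=1+j'/M$. Since $\binom{|O^*|}{j'}\ge(n/2j')^{j'}$, the average of $|\hat g(z)|$ over $|z|=j'$ is at most $(2M/n)^{j'/2}\|g\|_p$. The $g_{w,s}$ indicate a partition into at most $2^{2M}$ parts, so $\sum\|g_{w,s}\|_p\le2^{2M(1-1/p)}\le4^{j'}$. These terms are thus at most $C^j(M/K)^{j/C}$, which completes the induction. □

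### A.2 FROM FOURIER SERIES TO TOTAL VARIATION

Fix $G,G'$ and their colorings as in Theorem 1, with $R\ge\rho_L+4L$. Let $\mathcal T$ consist of the uncolored $\rho_L$-ball types of nodes within distance $4L$ of a common node. Each occurs at least $K/b$ times in both graphs. All patterns from now on satisfy the hypotheses of Lemma 1 for this $\mathcal T$. We take $d$ to be twice the largest overlap constructed in A.4 and A.5, which depends only on $\Delta$ and $L$.

We consider characters $\chi=\psi\circ\varphi_y$, where $\psi$ is a character of $A$. Put $Z_H=\mathbb E\chi(F_H)$, and for a pattern $\mu$ put $\mu(\chi)=\prod_i(\chi(a_i)-1)$.

- A *closed monomial* is a pattern without a host. Its value is $\mathbb E\mu(\chi)$.
- A *hosted monomial* is a pattern with host $H\in\{G,G'\}$. Its value is $\mathbb E[\chi(F_H)\mu(\chi)]$.

We identify monomials that differ by reordering members or renaming variables that are not host seeds. A *series* is a formal real combination of monomials, with norm

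$$\Big\|\sum_\mu c_\mu\,\mu\Big\|_x=\sum_\mu|c_\mu|x^{\deg\mu}.$$

Multiplication is union with independent variables. Closed series of finite norm form a commutative Banach algebra, and hosted series of finite norm form a module over it. Evaluation respects products.

Call $\chi$ *smooth* if $\mathbb E|\chi(a)-1|^2\le N^{-\varepsilon/2}$ for all differences $a$ at $\mathcal T$-nodes.

**Lemma 2.** *There is a $\theta>0$, independent of $R$, such that the following hold for $x=N^{-\theta}$ and large $N$.*

*(i) At a smooth $\chi$, every monomial of degree $j$ has absolute value at most $(x/2)^j$.*

*(ii) If a hosted series $E$ with $\|E\|_x\le N^{-2}$ equals $Z_G-Z_{G'}$ at every smooth $\chi$, then the transcripts are within total variation distance $1/N$.*

*Proof.* A pattern contains $j/C$ independent differences. At a smooth $\chi$ its absolute value is therefore at most $2^jN^{-\varepsilon j/(4C)}$. This gives (i).

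For (ii), let $M=\lceil S+2\log_2N\rceil$, and let $E_M$ be the part of $E$ of degree at most $M$. We claim that

$$|Z_G-Z_{G'}-E_M|\le2^{-M}\quad\text{at every }\chi.\tag{3}$$

For smooth $\chi$ this follows from (i). Otherwise some type has $\lambda=\mathbb E|\chi(a)-1|^2>N^{-\varepsilon/2}$. Given a hosted monomial of degree at most $M$, choose $K/C$ unused nodes of that type with disjoint $2L$-balls. Condition on all variables except their seeds. The modulus of the conditional expectation of $\chi(F_H)$ is a product of independent factors, one for each ball, with mean square $\mathbb E\chi(a)=1-\lambda/2$.

The monomial therefore has absolute value at most $2^M\exp(-KN^{-\varepsilon/2}/C)$. This applies also to $Z_G$ and $Z_{G'}$. The absolute coefficients of $E_M$ sum to at most $x^{-M}$, and $KN^{-\varepsilon/2}\ge SN^{\varepsilon/2}\gg M\log N$. So (3) holds.

For each $y$, multiply the expression in (3) by $\overline{\psi(y)}$ and average over $\psi$, with $\chi=\psi\circ\varphi_y$. This turns $Z_H$ into $\mathbb P(\Pi(F_H)=y)$. It turns a monomial into the unconditioned alternating sum in (2), up to sign. Since $M/K\le CN^{-\varepsilon}\log N$, Lemma 1 bounds the sum of its absolute values over $y$ by $x^j$, provided $\theta$ is small. That bound also holds for $j=0$. The two transcript distributions thus have $\ell^1$ distance at most $\|E\|_x+2^{S-M}\le2N^{-2}$. □

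### A.3 CLUSTER EXPANSION

Two differences are *adjacent* if they share a variable. For a pattern $W$, define the closed series $Z(W)=\sum_{I\subseteq W}I$. Its value is $\mathbb E\chi(a_W)$. Its constant term is $1$, so it has a formal inverse.

**Lemma 3.** *There is a constant $x_0>0$ such that the following hold for $x\le x_0$ and patterns of overlap at most $d/2$.*

*(i) $\|Z(W)/Z(W\setminus w)-1\|_{x_0}\le1/2$ for all $w\in W$. In particular, $Z(W)$ is invertible in the Banach algebra.*

*(ii) Suppose $W$ and $W_0$ have the same connected subpatterns of degree at most $k$, with multiplicity. Then $Z(W)=e^hZ(W_0)$ with $\|h\|_x\le2|W|(x/x_0)^k$.*

*(iii) Let $\mu$ have host $H$. Suppose $W$ uses no seed of $H$, although it may share other variables with $\mu$. At smooth characters, $\mathbb E[\chi(F_H+a_W)\mu(\chi)]$ equals $Z(W)$ times a hosted series of norm at most $(Cx)^{\deg\mu}$.*

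*Proof.* Write $\Gamma^+$ for $\Gamma$ together with its neighbors. At most $C^j$ connected sets of size $j$ contain a given difference.

(i) Separating the component of $w$ gives

$$\frac{Z(W)}{Z(W\setminus w)}-1=\sum_{\Gamma\ni w\text{ connected}}\Gamma\cdot\frac{Z(W\setminus\Gamma^+)}{Z(W\setminus w)}.$$

By induction on $|W|$, the last ratio is a product of at most $C|\Gamma|$ factors of norm at most $2$. The sum has norm at most $\sum_{j\ge1}(Cx_0)^j\le1/2$.

(ii) By (i), $\|\log Z(W)\|_{x_0}\le|W|$. Möbius inversion gives $\log Z(W)=\sum_{\Gamma\subseteq W}g(\Gamma)$, where

$$g(\Gamma)=\sum_{I\subseteq\Gamma}(-1)^{|\Gamma\setminus I|}\log Z(I).$$

Since $\log Z$ is additive over components, $g$ vanishes on disconnected sets. The alternating sum retains only terms involving every member of $\Gamma$, and these have degree at least $|\Gamma|$. Thus $h=\log Z(W)-\log Z(W_0)$ has no terms of degree at most $k$. Also $|W_0|=|W|$, and the bound follows.

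(iii) Expand $\chi(a_W)=\sum_{I\subseteq W}I(\chi)$, and separate the union $I_0$ of the components of $I$ adjacent to $\mu$. The required series is

$$\sum_{I_0}(\mu\cup I_0)\cdot Z\big(W\setminus(\mu\cup I_0)^+\big)/Z(W).$$

By (i), each term has norm at most $(Cx)^{\deg\mu+|I_0|}$. Every component of $I_0$ contains one of the at most $C\deg\mu$ neighbors of $\mu$. Hence $\sum_{I_0}(Cx)^{|I_0|}\le2^{C\deg\mu}$ when $x_0$ is small. □

### A.4 JOINING THE TWO GRAPHS WITH BOUNDED OVERLAP

Let $f$ be a bijection from the nodes of $G$ to those of $G'$ that preserves colored $R$-balls. Let $\iota_v:B_R(v)\to B_R(f(v))$ be the unique color-preserving isomorphism. The map $f$ matches the rare nodes.

If $u$ is rare and $v\in B_R(u)$, then $f(v)$ sees the unique color of $u$ within distance $R$. This forces $f(v)=\iota_u(v)$. We use $f$ to identify the sets $U$ of rare nodes in the two graphs, together with their $(R-1)$-neighborhoods.

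Let $\gamma$ be seeds on $G$. Let $\beta$ on $G'$ and $\beta_0$ on $G$ agree with $\gamma$ on $U$ and be fresh elsewhere. Put

$$\Lambda=F_{G'}(\beta)-F_G(\gamma),\qquad\Lambda_0=F_G(\beta_0)-F_G(\gamma).$$

**Lemma 4.** *Let $k\ge1$ and $R\ge4Lk+8L$. There are patterns $W,W_0$ with $a_W=\Lambda$ and $a_{W_0}=\Lambda_0$ that have the same connected subpatterns of degree at most $k$, with multiplicity. They have overlap at most $C$ and degree at most $C(kN)^{b+1}$. All their differences are at nodes within distance $2L$ of a common node.*

*Proof.* **Step 1: interpolating between bijections.** For a finite set $P$ of colors, a *$P$-clique* is a clique with color set $P$. A node lies in at most one $P$-clique. For $c\in P$, let $\pi_c(J)=\iota_v(J)$, where $v\in J$ has color $c$. This is a bijection between the $P$-cliques of $G$ and of $G'$.

For a permutation $g$ and a set $T$, form $g\setminus T$ by deleting the elements of $T$ from the cycles of $g$ and making them fixed points. Adding one element to $T$ changes this permutation in at most two places. Also, $g\mapsto g\setminus T$ does not increase Hamming distance. Indeed, the orbit segments from points outside $T$ up to their first return are disjoint, and a changed return requires a changed value in the segment.

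Number the nodes of $G$ from $1$ to $N$. For $s\in\{0,\dots,N\}^P$, define $\Phi_{P,s}$ as follows. Start with $\Phi=\pi_{\min P}$. For each $c\in P$ in increasing order, replace $\Phi$ by

$$\pi_c\circ\big((\pi_c^{-1}\Phi)\setminus T_c\big),$$

where $T_c$ contains the cliques whose node of color $c$ has number at most $s_c$. These bijections have three properties.

1. They preserve the colored $4L$-neighborhood of a clique, since every $\pi_c$ does.
2. Changing one $s_c$ by one changes $\Phi_{P,s}$ on at most two cliques.
3. If $\max s=N$ and $s$ is extended by zeros to $P'\supseteq P$, then $\Phi_{P',s}$ and $\Phi_{P,s}$ commute with passing to the $P$-subclique.

For the third property, a step with $s_c=0$ does nothing, and a step with $s_c=N$ resets $\Phi$ to $\pi_c$. Passing to the subclique is injective and commutes with each $\pi_c$, $c\in P$. It therefore commutes with all steps after a reset.

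**Step 2: assigning variables.** Put $\ell=(k+1)N$. In either graph, a *point* is a vector $p$ indexed by nodes, with entries in $\{0,\dots,\ell\}$, whose support is empty or a clique. Let $\bar p$ be the same vector indexed by colors. A point or color vector is *outer* if its largest entry is $\ell$. A *slot* is a pair $(u,p)$, where $p=0$ or $u$ is within distance $4L$ of $\operatorname{supp}p$.

For an outer color vector $q$, put $s(q)=\lfloor q/(k+1)\rfloor$. Call $q$ *near* $p$ if $\|q-\bar p\|_\infty\le k$. In that case $\operatorname{supp}s(q)\subseteq\operatorname{supp}\bar p$. By property 1, $\Phi_{\operatorname{supp}\bar p,s(q)}$ induces a bijection $\Theta_q$ from the slots over $\bar p$ in $G$ to those in $G'$. By property 3, it acts consistently on nested supports.

For outer $p$ in $G$, call $p$ *exceptional* if these bijections of cliques, over all $q$ near $p$, do not agree on $\operatorname{supp}p$. At most $3^b$ values of $s(q)$ occur, each within $1$ of $s(\bar p)$ in every coordinate. By property 2, at most $2b\,3^b$ points over a given $\bar p$ are exceptional. Their images form the same set for every $q$ near $p$, and we call these exceptional in $G'$.

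Assign a variable $\omega(u,p)$ to each slot of both graphs:

- (a) If $u\in U$ or $p$ is exceptional, use a variable indexed only by $\bar p$ and the color of $u$.
- (b) Every other outer slot shares its variable only with its partner under $\Theta_q$, which does not depend on $q$.
- (c) Every remaining slot has a private variable.

We take the variables at $p=0$ to be $\gamma$ and $\beta$. Each variable occupies at most $C$ slots, all with the same node color and the same $\bar p$. The map $\Theta_q$ preserves variables of kinds (a) and (b), and maps private slots to private slots.

**Step 3: a telescoping identity.** Let $t\ne0$ be a point with support $J=\{v_1,\dots,v_j\}$, listed by increasing color. For a permutation $\sigma$ of $J$, put $p_0=t-\mathbf 1_J$ and $p_i=p_{i-1}+\mathbf 1_{\sigma(v_i)}$. Let $D(t,\sigma)$ be the following mixed difference on $J$. Node $v_i$ has $\omega(v_i,p_i)$ with positive sign and $\omega(v_i,p_{i-1})$ with negative sign. A node $u\notin J$ within distance $2L$ of $J$ has $\omega(u,p_i)$, where $i$ counts the nodes of $J$ with smaller color than $u$. We claim that

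$$Y_H=F_H(\omega(\cdot,0))+\sum_{t,\sigma}\operatorname{sgn}(\sigma)D(t,\sigma)\tag{4}$$

involves only outer slots, and that $Y_G=Y_{G'}$.

Fix an $L$-ball $B=\{u_1,\dots,u_r\}$, listed by color. Extend its summand in $F_H$ multilinearly to formal integer combinations of seeds. For $p\in\{-1,\dots,\ell\}^B$, let $g_i(p)$ be the formal seed $\omega(u_i,p^+)$ if $p_{u_i}\ge0$, and zero otherwise. The contribution of $B$ to (4) is its multilinear summand applied to

$$\sum_{t\in\{0,\dots,\ell\}^B}\ \sum_{\sigma\in\mathrm{Sym}(B)}\operatorname{sgn}(\sigma)\bigotimes_{i=1}^r\big(g_i(p_i)-g_i(p_{i-1})\big),\tag{5}$$

where now $p_0=t-\mathbf 1_B$ and $p_i=p_{i-1}+\mathbf 1_{\sigma(u_i)}$. To see this, note that a step in a direction $u$ with $t_u=0$ leaves $p^+$ unchanged. The term therefore vanishes unless $\sigma$ fixes $u$, and then $u$ contributes a single variable. The surviving terms are exactly those of (4), with $t=0$ giving the first one.

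Expression (5) is the cup product $\delta g_1\smile\dots\smile\delta g_r$, evaluated on the standard oriented triangulation of the cube $[-1,\ell]^B$. By Stokes' formula, it equals $g_1\smile\delta g_2\smile\dots\smile\delta g_r$ evaluated on the boundary. A face $p_{u_i}=-1$ contributes zero, because $g_i$ vanishes there. The other faces involve only outer points.

Now fix the color set of a ball, the color of its root, and a simplex in an outer face, written in color coordinates. Let $q$ be the positive part of one vertex of the simplex. Then $\Theta_q$ matches the corresponding terms in $G$ and $G'$, including their variables. This proves the claim.

**Step 4: the patterns.** By (4), $\Lambda$ is the signed sum of the $D(t,\sigma)$ in $G$ minus that in $G'$. If every node within distance $2L$ of $\operatorname{supp}t$ is rare, the term has only variables of kind (a), and it cancels with its twin. Split every other term into differences at the least-colored node of $\operatorname{supp}t$ that is within distance $2L$ of a common node. This defines $W$.

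Define $W_0$ in the same way, replacing $G'$ by a second copy of $G$. This copy has the variables of kinds (a) and (b) of the first copy, and new private variables. Both copies give the same value in (4), so $a_{W_0}=\Lambda_0$. Each slot occurs in at most $C$ differences, and there are at most $CN(\ell+1)^b$ points. This gives the bounds on overlap and degree.

It remains to match the connected subpatterns $\Gamma$ of degree at most $k$. We leave members in the first copy of $G$ unchanged, and move members in $G'$ to the second copy as follows.

- Suppose some member has $t$ outer. Let $q$ be the lexicographically least such $\bar t$. Adjacent members have $\|\bar t-\bar t'\|_\infty\le1$, so $q$ is near every slot of $\Gamma$. Apply $\Theta_q^{-1}$.
- Suppose no member has $t$ outer, but some slot has its node in $U$. All nodes involved are then within distance $4Lk$ of $U$. Apply $f^{-1}$.
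- Otherwise all variables are private, so $\Gamma$ lies in one graph and its nodes have pairwise distances at most $4Lk$. If it lies in $G'$, apply the inverse ball isomorphism at its least-colored node.

Each map preserves colors, color vectors, the relevant neighborhoods and the sharing of variables. Each is inverted by the same rule in the other direction. Together they give the required bijection. □

### A.5 SEPARATING THE RARE NODES, AND PROOF OF THEOREM 1

**Lemma 5.** *With $W,W_0$ as in Lemma 4 and $N$ large, there are hosted series $E_1,E_2$ of norm at most $\exp(N(Cx)^k)-1$ such that, at every smooth character,*

$$Z_GZ(W)-Z_{G'}Z(W_0)=Z(W)E_1+Z(W_0)E_2.$$

*Proof.* Let $\alpha$ be fresh seeds on $G$. Let $Q$ contain the nodes at distance between $1$ and $2Lk$ from $U$. For $z\subseteq U\cup Q$, exchange $\alpha$ and $\beta$ on $z$, and put

$$\Xi(z)=F_G(\alpha^z)+F_{G'}(\beta^z)-F_G(\gamma).$$

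For $z\subseteq Q$, the variable $\Xi(z)$ is a sum of independent copies of $F_G$ and $\Lambda$. The variable $\Xi(z\cup U)$ is a sum of independent copies of $F_{G'}$ and $\Lambda_0$. The left side of the lemma is thus $\mathbb E\chi(\Xi(z))-\mathbb E\chi(\Xi(z\cup U))$, with $z\subseteq Q$ uniformly random.

For a clique $J$ meeting $U\cup Q$, let $D_J$ be the mixed difference of $F_G$ that changes $\alpha$ to $\beta$ on $J$ and has $\alpha$ elsewhere. All of this takes place in the region where the graphs are identified. By Möbius inversion, exchanging on $z$ adds $\sum_{J\subseteq z}D_J$ to the first term of $\Xi$, and subtracts $\sum_{J\cap z\ne\emptyset}D_J$ from the second. Say that $z$ *splits* $J$ if it meets $J$ without containing it. Then

$$\chi(\Xi(z))=\chi(\Xi(\emptyset))\prod_J\Big(1+\mathbf 1[z\text{ splits }J]\,\big(\chi(-D_J)-1\big)\Big).$$

Expand the product over families of cliques, and divide each family into components under intersection. A component is *crossing* if it meets both $U$ and the complement of $U\cup Q$. It then has at least $k$ members.

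If a family has no crossing component, $z$ and $z\cup U$ split all its members with the same probability. To see this, complement the set on each component that meets $U$. These families therefore cancel.

Apply inclusion–exclusion to the existence of a crossing component, and sum the unrestricted cliques back into the product. For either choice $z^*\in\{z,z\cup U\}$, the remaining part is

$$\sum_{\mathcal D}\pm\,\mathbb E\Big[\chi(\Xi(z^*))\,\mathbf 1[z^*\text{ splits all }J\in\mathcal D]\prod_{J\in\mathcal D}\big(1-\chi(D_J)\big)\ {\prod_J}'\chi(D_J)\Big].$$

Here $\mathcal D$ ranges over nonempty families whose components are all crossing. The last product is over the split cliques outside $\mathcal D$ that meet a member of $\mathcal D$, and has at most $C|\mathcal D|$ factors.

A split clique is not contained in $U$, so its $D_J$ is a sum of at most $C$ differences at a common node. Expand each $\chi(D_J)$ as $\prod(1+(\chi(a)-1))$. This gives at most $C^{|\mathcal D|}$ patterns, each of bounded overlap and degree at least $|\mathcal D|$.

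For each fixed $z^*$, Lemma 3(iii) now writes the term as $Z(W)$ or $Z(W_0)$ times a hosted series of norm at most $(Cx)^{|\mathcal D|}$. There are at most $NC^j$ connected families of size $j$. Summing over $\mathcal D$ gives norm at most $\exp\big(\sum_{j\ge k}N(Cx)^j\big)-1$, as required. □

*Proof of Theorem 1.* Take $\theta$ from Lemma 2. Choose $k\ge(b+5)/\theta$, and then $R=\max(\rho_L+4L,\,4Lk+8L)$. Lemmas 3(ii) and 4 give $Z(W)=(1+E_0)Z(W_0)$. For large $N$, each of $E_0,E_1,E_2$ has norm at most $N^{-3}$.

By Lemma 3(i), $Z(W_0)$ is nonzero at smooth characters. Dividing the identity of Lemma 5 by it gives

$$Z_G-Z_{G'}=-E_0Z_G+(1+E_0)E_1+E_2 .$$

The right side is a hosted series of norm at most $N^{-2}$, so Lemma 2(ii) proves the statement about transcripts.

For predictions, add one layer in which the marked node writes its predicted bit. Apply the statement about transcripts to the enlarged feature set, with depth $L+1$ and with $\varepsilon/2$. □

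### A.6 PROOFS FOR SECTION 3

*Proof of Theorem 2.* Draw seeds uniformly from $\{1,\dots,N^3\}$. They are distinct with probability at least $1-1/N$. In $O(R)$ layers, every node then learns its $5R$-ball with these identifiers.

Following Cole & Vishkin (1986), let $i(u,v)$ be the first bit position where $\omega_u$ and $\omega_v$ differ. Give $v$ the base color

$$\big\{\big(i(u,v),\ \text{bit }i(u,v)\text{ of }\omega_v\big):0<\operatorname{dist}(u,v)\le2R\big\}.$$

Nodes within distance $2R$ receive different colors, and there are $\log^{O(1)}N$ possible colors.

Let $C_R$ bound the size of an $R$-ball. The single write has two parts.

- The first counts each type of colored $R$-ball, modulo $N+1$.
- For the second, encode each $2R$-ball, with its identifiers and base colors, as an element of a prime field of size between $N+1$ and $N^{O(1)}$. For each uncolored $R$-ball type, write the first $\lceil K\rceil+C_R$ power sums of the encodings of the nodes of that type.

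Newton's identities recover all encodings for every type occurring fewer than $K+C_R$ times.

Node $v$ now recolors the recovered nodes and the nodes of $B_R(v)$ by their identifiers, using a separate palette. Marking $v$ changes at most $C_R$ balls, so every rare node of $(G,v)$ has been recolored. Every $R$-ball affected by the mark or the recoloring lies in a recovered $2R$-ball or in $B_{3R}(v)$. Hence $v$ can correct the counts and obtain the census. If every type occurs at least $K+C_R$ times, the second part of the write is unnecessary. □

*Proof of Corollary 1.* Apply Theorems 1 and 2 with $\varepsilon/2$ and $K=N^{\varepsilon/2}S$. For each possible census, fix a pair $(G',v')$ with an admissible coloring that has this census. A node that computes this census samples from the original network's prediction distribution on $(G',v')$, using an additional seed coordinate. Each theorem contributes an error of at most $1/N$. □

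*Proof of Theorem 3.* Suppose constant depth and $N^\alpha$ bits solve the task. Pairs with different labels have prediction distributions at distance at least $1/3$. For every $\varepsilon>0$, Theorem 1 gives an $R$ for which such pairs are not $(R,N^{\alpha+\varepsilon})$-indistinguishable when $N$ is large. So the census exponent is at most $\alpha$.

Conversely, suppose $(R,N^\alpha)$-indistinguishable labeled pairs have equal labels. Then the census of any admissible coloring determines the label. By Theorem 2, constant depth and $O(N^\alpha\log N)$ bits solve the task. So the memory exponent is at most $\alpha$. □
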